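# Angular Bandwidth Two Suffices for Equivariant Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group convolutional and steerable networks are implemented with filters that are band-limited in orientation, usually at a very low frequency. The known universal approximation theorems for such networks leave the filters unrestricted or let the band limit grow with the accuracy. We show that it never has to grow. On every connected homogeneous Riemannian manifold, and for every closed transitive group $G$ of isometries, networks with angular bandwidth two and $\dim G+2$ hidden layers approximate all continuous equivariant operators between scalar, vector or matrix fields. Data of higher spin need no more bandwidth than it takes to read the input and write the output. The constant two is optimal. On $\mathbb R^n$ and $S^{n-1}$ with $n\geq5$, we give two signals that no orientation-preserving isometry relates and that no network of bandwidth one distinguishes, at any depth or width. The main tool is a Clifford algebra identity that computes the angular momentum of a field without raising its spin.

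## 1 Introduction

Many learning problems come with a group of transformations that should act on the output as it acts on the input. Building this symmetry into a model saves the model from having to learn it. However, every architectural constraint may also exclude some of the functions one hopes to learn. It is therefore important to know which constraints remove only the functions that violate the symmetry.

For signals on a homogeneous space $\mathcal M=G/K$, the standard equivariant model is the group convolutional network (Cohen and Welling, 2016; Kondor and Trivedi, 2018; Cohen et al., 2018, 2019). Its hidden variables depend on a position in $\mathcal M$ and an orientation in $K$. Resolving the orientation is expensive, so implementations keep only a few angular frequencies. This is done in steerable networks on Euclidean space (Weiler et al., 2018; Cesa et al., 2022) and in many networks on the sphere (Esteves et al., 2020; Cobb et al., 2021; Williamson et al., 2026). In the extreme case the filters are isotropic (Esteves et al., 2018; Defferrard et al., 2020).

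How much this truncation costs is disputed. Defferrard et al. (2020) suggest from experiments that anisotropic filters may be unnecessary, while Esteves et al. (2020) introduce them to increase expressive power. Results on discrete data point towards a need for high orders. For some permutation groups, universality requires tensors whose order is linear in the number of coordinates (Maron et al., 2019). On symmetric point clouds, features of low degree cannot record orientation (Joshi et al., 2023; Cen et al., 2024).

The published universality theorems that we know of do not decide the matter. Kumagai and Sannai (2020) and Sonoda et al. (2022) allow arbitrary filters on the group. The planar networks of Yarotsky (2022), and the point cloud networks studied by Dym and Maron (2021), use angular frequencies that grow with the required accuracy. These results leave open whether a fixed band limit is enough, and how it must depend on the space.

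In this paper, we show that the band limit two is enough on every homogeneous Riemannian manifold, compact or not, and that no smaller number has this property. For example, networks on $\mathbb R^3$ need only the degrees $\ell\leq2$, and the same limit works in every dimension, on hyperbolic spaces and on Grassmannians. Section 2 states the problem. In Section 3 we show that a band-limited network can compute the angular momentum of a field, although it cannot store the field's gradient. In Section 4 we iterate this operation and prove universality. In Section 5 we prove that bandwidth one fails on spheres of dimension at least four and on Euclidean spaces of dimension at least five.

### 1.1 Notation

Let $\mathcal M$ be a connected Riemannian manifold of dimension $d\geq1$, and let $G$ be a closed group of isometries acting transitively on it. The stabilizer $K$ of a point $o$ is a compact subgroup of $O(V)$, where $V=T_o\mathcal M$. We have $G=G^0K$, with $G^0$ the identity component. Integrals over $G$ use left Haar measure, which is also right $K$-invariant. Integrals over $K$ use the Haar probability measure.

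We identify $V$ with an $\mathrm{Ad}(K)$-invariant complement of $\mathfrak k$ in $\mathfrak g$. We fix an orthonormal basis $e_1,\dots,e_d$ of $V$ and write $\partial_1,\dots,\partial_d$ for the corresponding left-invariant vector fields. The exterior algebra of $V$ is $\Lambda=\bigoplus_p\Lambda^pV$. Exterior multiplication by $v$ is $\epsilon(v)$, and its adjoint is $\iota(v)$.

All representations are real, orthogonal and finite-dimensional. For a representation $W$ of $K$, a *field of type $W$* is a map $f:G\to W$ with $f(gk)=k^{-1}f(g)$ for $k\in K$. Fields of trivial type are functions on $\mathcal M$. The group acts on fields by $\tau_gf(y)=f(g^{-1}y)$. If $f$ is smooth, then $\partial f=\sum_le_l\otimes\partial_lf$ is a field of type $V\otimes W$.

## 2 Problem Setup

**Definition 1.** A representation of $K$ has *spin at most $s$* if it embeds in a direct sum of copies of $\Lambda^{\otimes s}$. Let $\mathcal P_s\subset C(K)$ be the span of the matrix coefficients of $\Lambda^{\otimes s}$. A matrix-valued filter $\kappa\in C_c^\infty(G)$ has *angular bandwidth $s$* if, for every $y\in G$, the entries of $k\mapsto\kappa(ky)$ and $k\mapsto\kappa(yk)$ belong to $\mathcal P_s$.

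This is the usual truncation. For $K=SO(2)$, the space $\mathcal P_s$ consists of the trigonometric polynomials of degree at most $s$. For $K=SO(3)$, it is spanned by the Wigner functions of degree $\ell\leq s$. For $K=SO(d)$, spin at most $s$ means that rotations of a coordinate plane act with frequencies at most $s$. Scalars have spin zero, vectors and differential forms have spin at most one, and matrices have spin at most two.

Fix a continuous nonpolynomial activation $\sigma$, such as the ReLU, and types $W_{\rm in}$ and $W_{\rm out}$. A *network of bandwidth $s$ with $L$ hidden layers* maps a field $h_0=f$ of type $W_{\rm in}$ to $T_{L+1}h_L+b_{L+1}$, where

$$
h_i=\sigma(T_ih_{i-1}+b_i),\qquad T_ih(g)=\int_G\kappa_i(y)h(gy)\,dy,
$$

and every $\kappa_i$ has angular bandwidth $s$. The numbers of channels are arbitrary. We require $\kappa_{L+1}(ky)=k\kappa_{L+1}(y)$ and $kb_{L+1}=b_{L+1}$ for $k\in K$, so that the output is a field of type $W_{\rm out}$. The activation creates high angular frequencies, and the next filter discards them. This is the Fourier-based nonlinearity of de Haan et al. (2021) and Cesa et al. (2022).

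Let $B$ be a closed ball about zero in the space of essentially bounded fields of type $W_{\rm in}$, with the weak-$*$ topology. It is compact and metrizable, and the action $G\times B\to B$ is continuous. An equivariant operator is determined by the value of its output at the identity. Accordingly, a *feature of type $W$* is a continuous map $\varphi:B\to W$ with $\varphi(\tau_kf)=k\varphi(f)$ for $k\in K$. It defines the equivariant operator

$$
f\mapsto\varphi^f,\qquad \varphi^f(g)=\varphi(\tau_g^{-1}f).
$$

**Definition 2.** A class of networks is *universal* if, for every ball $B$ and every feature $\varphi$ of type $W_{\rm out}$, it approximates $\varphi^f(g)$ arbitrarily well, uniformly in $(f,g)\in B\times G$.

This includes approximation on compact sets in stronger topologies. Suppose that $\varphi$ is continuous only for the $L^2_{\rm loc}$ topology, that $\mathcal C\subset B$ is compact in that topology, and that $\Omega\subset G$ is compact. The set $\{\tau_g^{-1}f:f\in\mathcal C,\ g\in\Omega K\}$ is then $K$-invariant and compact, so the two topologies agree on it. Tietze's theorem and averaging over $K$ extend $\varphi$ from this set to a feature. Hence universal networks approximate $\varphi^f(g)$ uniformly on $\mathcal C\times\Omega$.

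A filter of bandwidth $s$ can neither read nor write components of higher spin, so we assume that $W_{\rm in}$ and $W_{\rm out}$ have spin at most $s$. Our problem is to find how large $s$ must be for universality.

## 3 Band-Limited Layers

Let $\mathcal F_L$ be the set of features of spin at most $s$ that are uniform limits of networks of bandwidth $s$ with $L$ hidden layers. Running networks in parallel shows that $\mathcal F_L$ is closed under finite concatenation.

We say that a feature $\psi$ is *linear over* a feature $\phi$ if it is a uniform limit on $B$ of maps

$$
f\mapsto\int_G\kappa(y)\phi^f(y)\,dy,\qquad\kappa\in C_c^\infty(G),
$$

with no restriction on the bandwidth of $\kappa$. Linearity over the input is defined in the same way, with $f$ in place of $\phi^f$. Integrable kernels are allowed by density. Point evaluations of $\phi^f$ are allowed because $B$ is compact, so $\phi$ is linear over itself. If $\partial\phi$ is also a feature, difference quotients converge uniformly, so any feature $\sum_lA_l\partial_l\phi$ with constant matrices $A_l$ is linear over $\phi$.

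**Lemma 3.1.** *Let $\psi$ be a feature of spin at most $s$.*

1. *If $\psi$ is linear over the input, then $\psi\in\mathcal F_0$.*
2. *Let $\theta\in\mathcal F_L$, and let $q$ be a continuous $K$-equivariant map into a representation of spin at most $s$. If $\psi$ is linear over $q\circ\theta$, then $\psi\in\mathcal F_{L+1}$.*

The proof is in Appendix A. The lemma does not let us pass from $\phi$ to $\partial\phi$, whose spin may be $s+1$. We next show how to obtain the part of $\partial\phi$ that we need.

### 3.1 Angular momentum

The Lie algebra $\mathfrak{so}(V)$ acts on $\Lambda$ through the operators

$$
X_{ij}=\epsilon(e_i)\iota(e_j)-\epsilon(e_j)\iota(e_i),\qquad i<j,
$$

and on tensor powers by the Leibniz rule. Let $\phi$ be a smooth field with values in a direct sum of copies of $\Lambda^{\otimes s}$. Its *angular momentum* is

$$
J(\phi)=\sum_l\sum_{i<j}\langle\partial_l\phi,X_{ij}\phi\rangle\;e_l\otimes(e_i\wedge e_j).
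$$

It records how $\phi$ rotates as the position changes. It is a field of type $V\otimes\Lambda^2V$, so its spin is at most two.

**Proposition 3.2.** *There are an equivariant quadratic map $Q$ with values of spin at most two, and equivariant operators $D,D'$ of the form $\sum_lA_l\partial_l$, with the following properties. The field $D\phi$ has spin at most $s$, the field $D'Q(\phi)$ has spin at most two, and $J(\phi)$ is a fixed equivariant polynomial in $\phi$, $D\phi$ and $D'Q(\phi)$.*

*Proof.* The field $J(\phi)$ is a sum with one term for each copy of $\Lambda^{\otimes s}$ and each tensor factor on which $X_{ij}$ acts. Fix one term, and regard the corresponding component of $\phi$ as a matrix $A:\Lambda^{\otimes(s-1)}\to\Lambda$ whose target is the chosen factor. The term is

$$
\langle\partial_lA,X_{ij}A\rangle=\operatorname{tr}(X_{ij}Z_l),\qquad Z_l=A\,\partial_lA^{\top}.
$$

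We use the two standard Clifford actions $c_l^\pm=\epsilon(e_l)\pm\iota(e_l)$ on $\Lambda$. With braces denoting anticommutators, they satisfy

$$
\{c_l^\pm,c_m^\pm\}=\pm2\delta_{lm},\qquad \{c_l^+,c_m^-\}=0,\qquad (c_l^\pm)^\top=\pm c_l^\pm,\qquad 2X_{ij}=c_i^+c_j^+-c_i^-c_j^-.
$$

The operators $D^\pm=\sum_mc_m^\pm\partial_m$ act on any matrix field with target $\Lambda$. They are equivariant and preserve the type of the field.

Put $Y^\pm=\sum_m\{c_m^\pm,Z_m\}$. The Leibniz rule gives

$$
Y^\pm=D^\pm(AA^\top)-(D^\pm A)A^\top\pm A(D^\pm A)^\top. \tag{1}
$$

Since $c_i^-c_j^-$ commutes with every $c_m^+$, cyclicity of the trace gives

$$
\operatorname{tr}(c_l^+c_i^-c_j^-Y^+)=\sum_m\operatorname{tr}\big(\{c_l^+,c_m^+\}c_i^-c_j^-Z_m\big)=2\operatorname{tr}(c_i^-c_j^-Z_l).
$$

In the same way, $\operatorname{tr}(c_l^-c_i^+c_j^+Y^-)=-2\operatorname{tr}(c_i^+c_j^+Z_l)$. Adding the two identities, we obtain

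$$
\operatorname{tr}(X_{ij}Z_l)=-\tfrac14\operatorname{tr}\big(c_l^+c_i^-c_j^-Y^++c_l^-c_i^+c_j^+Y^-\big). \tag{2}
$$

Let $Q(\phi)$ collect the matrices $AA^\top\in\Lambda\otimes\Lambda$. Let $D\phi$ collect the $D^\pm A$, and let $D'Q(\phi)$ collect the $D^\pm(AA^\top)$. Equations (1) and (2) give the required polynomial. ∎

## 4 Universality

**Theorem 4.1.** *Let $s\geq2$, and let $W_{\rm in}$ and $W_{\rm out}$ have spin at most $s$. Then networks of angular bandwidth $s$ with $\dim G+2$ hidden layers are universal.*

The proof uses a cascade that does not depend on the target operator. As in Yarotsky (2022), we begin by smoothing the input. Give $G$ a metric that is left $G$-invariant and right $K$-invariant, let $\Delta$ be its Laplace–Beltrami operator, and put $u=e^{t\Delta}f$ for $t>0$. We use the following standard facts.

- The heat semigroup commutes with isometries (for compact manifolds, see Perlmutter et al., 2018, Theorem 3.1). Thus $u\in B$, and $u$ is the convolution of $f$ with an integrable kernel.
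- The map $f\mapsto u$ is continuous from $B$ to $C^\infty(G)$, by interior parabolic estimates. Moreover, $u\to f$ in $B$ as $t\to0$.
- The field $u$ is real analytic, because solutions of parabolic equations with analytic coefficients are analytic in the space variables (Friedman, 1957; see also Nelson, 1959).

We define fields $\phi_j$ of type $W_j$ by

$$
\phi_0=u,\qquad\phi_{j+1}=\big(\phi_j,\ \partial(p_j\circ\phi_j),\ J(\phi_j)\big), \tag{3}
$$

where $p_j$ is a finite list of generators of the $K$-invariant polynomials on $W_j$. The new components have types $V$ and $V\otimes\Lambda^2V$. Since $s\geq2$, we may take each $W_j$ to be a direct sum of copies of $\Lambda^{\otimes s}$. Each $\phi_j$ is a polynomial in derivatives of $u$. It is therefore analytic on $G$, and its value at the identity is a feature of $f$.

Set $N=\dim G$. The following lemma says that the set of values of $\phi_N$ determines $u$ up to the action of $G$.

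**Lemma 4.2.** *Let $u,u'$ be analytic fields with cascades $\phi_j,\phi_j'$. Let $U,U'\subset G$ be nonempty open sets such that*

$$
\phi_N(U)\subset\phi_N'(U')\subset\phi_N(G).
$$

*Then $\tau_g^{-1}u=\tau_{g'}^{-1}u'$ for some $g\in U$ and $g'\in U'$.*

*Proof of Theorem 4.1.* We first show that $\phi_j$ is an equivariant polynomial in some $\theta_j\in\mathcal F_j$. For $j=0$, take $\theta_0=\phi_0$. Given $\theta_j$, put

$$
\theta_{j+1}=\big(\phi_j,\ \partial(p_j\circ\phi_j),\ D\phi_j,\ D'Q(\phi_j)\big).
$$

This feature is linear over $(\phi_j,p_j\circ\phi_j,Q(\phi_j))$, which is an equivariant polynomial in $\theta_j$. Both have spin at most $s$. Lemma 3.1 gives $\theta_{j+1}\in\mathcal F_{j+1}$, and Proposition 3.2 expresses $\phi_{j+1}$ in terms of $\theta_{j+1}$.

For small $t$, the map $(v,k)\mapsto\exp(v)k$ is a diffeomorphism from $\{v\in V:|v|<t\}\times K$ onto an open set $U_t$. Write $\mathsf k(y)$ for the second coordinate of $y$. The set $U_t$ is invariant under $K$ on both sides, and $\mathsf k(k_1yk_2)=k_1\mathsf k(y)k_2$. For a continuous equivariant map $q:W_N\to W$, with $W$ of spin at most $s$, define the *readout*

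$$
\psi_{t,q}(f)=\int_{U_t}\mathsf k(y)\,q(\phi_N(y))\,dy,
$$

where $\phi_N$ is computed from $e^{t\Delta}f$. This is a feature of type $W$, and it belongs to $\mathcal F_{N+1}$ by Lemma 3.1.

*Step 1: scalar readouts separate the $K$-orbits in $B$.* Suppose that they agree at $f$ and $f'$. The images of Haar measure on $U_t$ under $\phi_N$ and $\phi_N'$ are $K$-invariant measures with the same integrals of invariant functions. They are therefore equal, and so are their supports:

$$
\phi_N(\overline{U_t})=\phi_N'(\overline{U_t}).
$$

We may repeat this with the same heat time and any smaller radius of integration, since those averages also lie in $\mathcal F_{N+1}$. We include them among the scalar readouts. Taking the union over the smaller radii gives $\phi_N(U_t)=\phi_N'(U_t)$. By Lemma 4.2 there are $g_t,g_t'\in U_t$ with

$$
\tau_{g_t}^{-1}e^{t\Delta}f=\tau_{g_t'}^{-1}e^{t\Delta}f'.
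$$

Along a sequence $t\to0$, the elements $g_t,g_t'$ converge to some $k,k'\in K$. Hence $\tau_k^{-1}f=\tau_{k'}^{-1}f'$.

*Step 2: readouts attain every value allowed by symmetry.* Fix $f$, and let $K_f$ be its stabilizer in $K$. We claim that the values at $f$ of the readouts of type $W_{\rm out}$ span the space of $K_f$-fixed vectors. Otherwise some $K_f$-fixed unit vector $w$ is orthogonal to all of them.

For a continuous function $a:W_N\to\mathbb R$, take $q(z)=\int_Ka(k^{-1}z)\,kw\,dk$. The substitution $y\mapsto yk$ gives

$$
0=\langle\psi_{t,q}(f),w\rangle=\int_{U_t}a(\phi_N(y))\,m(y)\,dy,\qquad m(y)=\langle\mathsf k(y)w,w\rangle. \tag{4}
$$

Define

$$
U=\{y\in U_t:m(y)>\tfrac23\},\qquad C=\{y\in\overline{U_t}:m(y)\leq0\},\qquad U'=\{y\in U_{2t}:m(y)<\tfrac13\}.
$$

The set $U$ contains the identity, and $C$ is a compact subset of $U'$. If a point of $\phi_N(U)$ lay outside $\phi_N(C)$, a nonnegative bump $a$ at that point would make the integral in (4) positive. Thus $\phi_N(U)\subset\phi_N(U')$.

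Apply Lemma 4.2 with $u'=u$, and let $t\to0$ as in Step 1. We obtain $k,k'\in K$ with $\tau_k^{-1}f=\tau_{k'}^{-1}f$, $\langle kw,w\rangle\geq\frac23$ and $\langle k'w,w\rangle\leq\frac13$. But $k'k^{-1}\in K_f$, so $k^{-1}w=k'^{-1}w$ and the two inner products are equal. This contradiction proves the claim.

*Step 3: approximation.* Let $\varphi$ be a feature of type $W_{\rm out}$, and let $\eta>0$. Each value $\varphi(f)$ is fixed by $K_f$. By Step 2, some finite sum of readouts agrees with $\varphi$ at $f$, and so is within $\eta$ of $\varphi$ on a $K$-invariant neighborhood of $f$.

Choose finitely many such sums $\psi_i$ whose neighborhoods cover $B$, and a subordinate $K$-invariant partition of unity $\chi_i$. Then $|\varphi-\sum_i\chi_i\psi_i|\leq\eta$. By Step 1 and the Stone–Weierstrass theorem on $B/K$, each $\chi_i$ is a uniform limit of polynomials in scalar readouts. Hence $\varphi$ is a uniform limit of equivariant polynomials in finitely many readouts. These belong to $\mathcal F_{N+2}$ by Lemma 3.1. ∎

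We prove Lemma 4.2 in Appendix B, using the rank stabilization argument of Cartan's equivalence method (Singer, 1960; Olver, 1995). That method ordinarily keeps all derivatives, so the spin grows at every step. The cascade (3) keeps only the change in the invariants and the angular momentum. The same two quantities are used to reconstruct motions in mechanics (Guichardet, 1984), and the use of a tensor in $V\otimes\Lambda^2V$ to describe homogeneity goes back to Ambrose and Singer (1958). The next lemma shows that, generically, the two quantities determine the whole derivative. It is a form of a known description of orbit strata (Sartori, 1983), and we prove it in Appendix C.

**Lemma 4.3.** *Let $W$ be a representation of $K$ whose invariant polynomials are generated by $p^1,\dots,p^m$, and put*

$$
E_w=\mathfrak kw+\operatorname{span}\{\nabla p^1(w),\dots,\nabla p^m(w)\}.
$$

*For every smooth map $\beta$ from a manifold to $W$, the range of $d\beta(z)$ lies in $E_{\beta(z)}$ for all $z$ in a dense open set.*

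**Remark 4.4.** For scalar data, the full exterior algebra is not needed. The components of (3) are tensors with at most three indices, and those in (1) have at most five. The representations used thus have dimension polynomial in $d$.

## 5 Optimality of Bandwidth Two

Networks of bandwidth one can use gradients, divergences, curls and arbitrary equivariant pointwise functions of differential forms. They are nevertheless not universal in general.

**Theorem 5.1.** *Let $\mathcal M$ be $S^{n-1}$ or $\mathbb R^n$. Suppose that $G$ is the group of orientation-preserving isometries and $n\geq5$, or that $G$ is the full isometry group and $n\geq6$. There are two continuous scalar signals and a feature with values in $[0,1]$ such that every network of bandwidth one has uniform error at least $1/2$ on one of the two signals. Hence the least bandwidth that is universal for scalar data is exactly two.*

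The signals come from isoparametric polynomials of Cartan (1939, 1940). Mendes and Radeschi (2020) study the algebras of scalar polynomials that are closed under the Laplacian, and these polynomials generate examples of them. The asymmetry of the quartic example below is noted by Mendes (2021, Remark 2). We need an analogous closure property for differential forms.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto a subspace, and put $\rho=|Px|^2$. Let $F$ be a homogeneous polynomial of degree $\gamma\geq2$ with

$$
F=F\circ P,\qquad\Delta F=0,\qquad|\nabla F|^2=\gamma^2\rho^{\gamma-1}, \tag{5}
$$

where $\Delta$ now denotes the Euclidean Laplacian. Put $\chi=1$ if $\mathcal M=S^{n-1}$, and $\chi=(1-|x|^2)_+$ if $\mathcal M=\mathbb R^n$.

**Lemma 5.2.** *Let $n\geq5$. Let $x_+,x_-\in\mathcal M$ have the same norm and the same value of $\rho$, with $F(x_+)=-F(x_-)$. For every scalar-valued network of bandwidth one, the output at $x_+$ on the input $\chi F$ equals the output at $x_-$ on the input $-\chi F$.*

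The proof is in Appendix D.

*Proof of Theorem 5.1.* We first find a solution of (5) that is not congruent to its negative.

For $n=5$, identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices. Take $P=I$ and $F(x)=\sqrt6\operatorname{tr}x^3$. The linear form $\Delta F$ is invariant under conjugation by $SO(3)$, so it vanishes. Since $\operatorname{tr}x^4=\frac12|x|^4$, we also have

$$
|\nabla F|^2=54\big(\operatorname{tr}x^4-\tfrac13|x|^4\big)=9|x|^4.
$$

Every orthogonal map preserving $F$ has determinant one. Indeed, after being extended to fix the identity matrix, it preserves the Jordan product of symmetric matrices, and hence systems of orthogonal idempotents. Composing with a conjugation by $SO(3)$, we may assume that it fixes the diagonal matrices. It then multiplies the three off-diagonal entries by signs, and the term $x_{12}x_{23}x_{31}$ of $F$ forces their product to be one. If $F\circ R=-F$ with $R\in SO(5)$, then $-R$ would preserve $F$ and have determinant $-1$. So no such $R$ exists.

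For $n\geq6$, write $z=Px\in\mathbb C^3$. Take $H=|z_1^2+z_2^2+z_3^2|^2$ and $F=2H-\rho^2$. Direct differentiation gives

$$
\Delta H=16\rho,\quad\Delta\rho^2=32\rho,\quad|\nabla H|^2=\langle\nabla H,\nabla\rho^2\rangle=16\rho H,\quad|\nabla\rho^2|^2=16\rho^3,
$$

which imply (5). The cone $\{F=|x|^4\}$ contains the real subspace $\mathbb R^3$. The cone $\{-F=|x|^4\}$ is $\{z\in\mathbb C^3:\sum z_i^2=0\}$. A real subspace of the second cone spans a totally isotropic complex subspace of $\mathbb C^3$, so its real dimension is at most two. Thus no element of $O(n)$ carries $F$ to $-F$.

If $\mathcal M=\mathbb R^n$, take $x_\pm=o=0$. If $\mathcal M=S^{n-1}$, take the maximum and minimum points of $F$ on the unit sphere of the range of $P$. By (5), they satisfy $F(x_\pm)=\pm1$. Choose $g_\pm\in G$ with $g_\pm o=x_\pm$. The signals $f_\pm=\tau_{g_\pm}^{-1}(\pm\chi F)$ lie in different $K$-orbits. Urysohn's lemma on $B/K$ gives a feature equal to $1$ at $f_+$ and $0$ at $f_-$. By Lemma 5.2, every network of bandwidth one gives the two signals the same output at $o$. The last assertion follows from Theorem 4.1. ∎

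**Remark 5.3.** Some restriction on the dimension is needed, because Theorem 4.1 also holds with $s=1$ when $d=2$. In that case contraction identifies $V\otimes\Lambda^2V$ with $V$, and only the vector components $v$ of a field contribute to $J$. Up to sign, their contribution has components

$$
\sum_lv_l(\partial_lv_i-\partial_iv_l)+\tfrac12\partial_i|v|^2-v_i\sum_l\partial_lv_l .
$$

This formula involves only fields of spin at most one, and it replaces Proposition 3.2 in the proof. Isotropic networks on $S^2$ commute with reflections, so the least universal bandwidth for scalar data on $S^2$ with $G=SO(3)$ is exactly one.

## 6 Conclusion

We have shown that truncating the angular frequencies of a group convolutional network at two, or at the spin of the data if that is larger, excludes no continuous equivariant operator. The bound is independent of the space, the group, the target and the accuracy, and it is the best bound with that property. Low-spin features do lose information at a center of symmetry, as they do on point clouds. On a continuous domain, the network recovers that information from nearby points.

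Our results are qualitative. We give no bound on the width or on the spatial resolution of the filters, and higher bandwidths may reduce both. The proof uses activations applied on the group, and it does not cover networks restricted to norm or gated nonlinearities. We have also not classified the spaces on which a bandwidth below two is enough.

## References

W. Ambrose and I. M. Singer. On homogeneous Riemannian manifolds. *Duke Math. J.*, 25, 1958.

G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

É. Cartan. Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques. *Math. Z.*, 45, 1939.

É. Cartan. Sur des familles d'hypersurfaces isoparamétriques des espaces sphériques à 5 et à 9 dimensions. *Rev. Univ. Nac. Tucumán A*, 1, 1940.

J. Cen, A. Li, N. Lin, Y. Ren, Z. Wang, and W. Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? *NeurIPS*, 2024.

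G. Cesa, L. Lang, and M. Weiler. A program to build E(N)-equivariant steerable CNNs. *ICLR*, 2022.

O. Cobb et al. Efficient generalized spherical CNNs. *ICLR*, 2021.

T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

T. Cohen, M. Geiger, J. Köhler, and M. Welling. Spherical CNNs. *ICLR*, 2018.

T. Cohen, M. Geiger, and M. Weiler. A general theory of equivariant CNNs on homogeneous spaces. *NeurIPS*, 2019.

P. de Haan, M. Weiler, T. Cohen, and M. Welling. Gauge equivariant mesh CNNs. *ICLR*, 2021.

M. Defferrard, M. Milani, F. Gusset, and N. Perraudin. DeepSphere: a graph-based spherical CNN. *ICLR*, 2020.

N. Dym and H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.

C. Esteves, C. Allen-Blanchette, A. Makadia, and K. Daniilidis. Learning SO(3) equivariant representations with spherical CNNs. *ECCV*, 2018.

C. Esteves, A. Makadia, and K. Daniilidis. Spin-weighted spherical CNNs. *NeurIPS*, 2020.

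A. Friedman. Classes of solutions of linear systems of partial differential equations of parabolic type. *Duke Math. J.*, 24, 1957.

A. Guichardet. On rotation and vibration motions of molecules. *Ann. Inst. H. Poincaré Phys. Théor.*, 40, 1984.

C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, and P. Liò. On the expressive power of geometric graph neural networks. *ICML*, 2023.

R. Kondor and S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. *ICML*, 2018.

W. Kumagai and A. Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

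R. Mendes. Lifting isometries of orbit spaces. *Bull. London Math. Soc.*, 53, 2021.

R. Mendes and M. Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. *Geom. Funct. Anal.*, 30, 2020.

E. Nelson. Analytic vectors. *Ann. of Math.*, 70, 1959.

P. J. Olver. *Equivalence, Invariants, and Symmetry*. Cambridge University Press, 1995.

M. Perlmutter, G. Wolf, and M. Hirn. Geometric scattering on manifolds. arXiv:1812.06968, 2018.

G. Sartori. A theorem on orbit structures (strata) of compact linear Lie groups. *J. Math. Phys.*, 24, 1983.

I. M. Singer. Infinitesimally homogeneous spaces. *Comm. Pure Appl. Math.*, 13, 1960.

S. Sonoda, I. Ishikawa, and M. Ikeda. Universality of group convolutional neural networks based on ridgelet analysis on groups. *NeurIPS*, 2022.

M. Weiler, M. Geiger, M. Welling, W. Boomsma, and T. Cohen. 3D steerable CNNs. *NeurIPS*, 2018.

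H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

J. Williamson, N. Jeffrey, and L. Whiteway. Learning without relearning physical symmetry: an SO(3)-equivariant convolutional network (CNN) on the sphere. arXiv:2610.23821, 2026.

D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.*, 55, 2022.

## A Proof of Lemma 3.1

Let $\phi^f=f$ in the first case and $\phi=q\circ\theta$ in the second. Choose $\kappa$ such that $\int\kappa(y)\phi^f(y)\,dy$ is within $\eta$ of $\psi(f)$ on $B$. Define

$$
\bar\kappa(y)=\int_K\int_Kk\,\kappa(k^{-1}yk'^{-1})\,k'\,dk\,dk',
$$

where the outer factors $k$ and $k'$ act on the types of $\psi$ and $\phi$. Then $\bar\kappa(k_1yk_2)=k_1\bar\kappa(y)k_2$. Both types have spin at most $s$, so $\bar\kappa$ has bandwidth $s$. A change of variables gives

$$
\int_G\bar\kappa(y)\phi^f(y)\,dy=\int_Kk\int_G\kappa(y)\phi^f(ky)\,dy\,dk.
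$$

This is within $\eta$ of $\int_Kk\,\psi(\tau_k^{-1}f)\,dk=\psi(f)$. Since $B$ is $G$-invariant, the same estimate holds at every point of $G$. This proves the first assertion.

For the second, the theorem of Leshno et al. (1993) approximates $q$, uniformly on a compact neighborhood of $\theta(B)$, by maps $z\mapsto A_2\sigma(A_1z+b)$. Replace $\theta$ by a sufficiently close network with $L$ hidden layers. Absorb $A_1$ and $b$ into its last filter and bias, apply $\sigma$, and use $\bar\kappa A_2$ as the output filter. Multiplication by constant matrices preserves the bandwidth. The additional error is at most $\|\bar\kappa\|_{L^1}$ times the error in $q\circ\theta$, and so it can be made arbitrarily small. ∎

## B Proof of Lemma 4.2

Let $r_j$ be the maximal rank of $d\phi_j$. The map $\phi_j$ is analytic, its rank is right $K$-invariant, and $G=G^0K$. Hence $r_j$ is attained on a dense open set. By Sard's theorem, for any nonempty open $\Omega\subset G$, the number $r_j$ is the largest $r$ for which some linear image of $\phi_j(\Omega)$ in $\mathbb R^r$ has positive measure. The hypothesis holds for every $\phi_j$ with $j\leq N$, since these are components of $\phi_N$. It follows that $\phi_j'$ also has maximal rank $r_j$.

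If $r_0=0$, then $u$ and $u'$ are locally constant, and any $g\in U$ and $g'\in U'$ with $u(g)=u'(g')$ satisfy the conclusion. Otherwise $1\leq r_0\leq\dots\leq r_N\leq N$, so $r_j=r_{j+1}=r$ for some $j<N$.

*A common parametrization.* Choose a linear map $\pi:W_j\to\mathbb R^r$ and an open set $U_0\subset U$ on which $b=\pi\circ\phi_j$ is a submersion with connected fibers. The map $b$ is a linear function of $\phi_{j+1}$, whose rank is at most $r$. So the two differentials have the same kernel on $U_0$, and

$$
\phi_{j+1}=\alpha\circ b\quad\text{on }U_0
$$

for an analytic map $\alpha$ on $b(U_0)$. Put $b'=\pi\circ\phi_j'$. In the same way, the regular points of $b'$ in $U'$ are covered by countably many open sets $U_i'\subset U'$ on which $b'$ is a submersion and $\phi_{j+1}'=\alpha_i\circ b'$, with $\alpha_i$ analytic.

Let $z\in b(U_0)$. By hypothesis, $\alpha(z)=\phi_{j+1}'(g')$ for some $g'\in U'$, and then $b'(g')=z$. If $z$ is not a critical value of $b'$, this gives $\alpha(z)=\alpha_i(z)$ for some $i$. By Sard's theorem, one index $i$ works on a set of positive measure. Analyticity then gives $\alpha=\alpha_i$ on a nonempty open set $O\subset b(U_0)\cap b'(U_i')$.

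Let $\beta$ be the $W_j$-component of $\alpha$. By Lemma 4.3 we may shrink $O$ so that the range of $d\beta(z)$ lies in $E_{\beta(z)}$ for every $z\in O$. From now on we work on $U_0\cap b^{-1}(O)$ and $U_i'\cap b'^{-1}(O)$.

*Recovering the derivatives.* Since $\phi_j=\beta\circ b$, the vector $\partial_l\phi_j(g)$ lies in $E_{\phi_j(g)}$. Its inner products with the spanning vectors $X\phi_j(g)$, for $X\in\mathfrak k$, are given by $J(\phi_j)(g)$. Its inner products with the gradients of the invariants are given by $\partial_l(p_j\circ\phi_j)(g)$. A vector in a subspace is determined by its inner products with a spanning set. Therefore $\partial_l\phi_j(g)$ is determined by $\phi_{j+1}(g)=\alpha(b(g))$, and the same rule applies to $\phi_j'$. The derivative of $\phi_j$ along $X\in\mathfrak k$ is $-X\phi_j$, by the definition of a field.

Thus, for each left-invariant vector field $Z$ on $G$, there is one map $a_Z:O\to\mathbb R^r$ with

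$$
Zb=a_Z\circ b,\qquad Zb'=a_Z\circ b'.
$$

It is smooth because $b$ is a submersion onto $O$. Also $u=\beta_0\circ b$ and $u'=\beta_0\circ b'$, where $\beta_0$ is the $W_0$-component of $\beta$.

Choose $g,g'$ with $b(g)=b'(g')\in O$. The chain rule gives

$$
Z_1\cdots Z_mu(g)=Z_1\cdots Z_mu'(g')
$$

for all $m\geq0$ and all left-invariant $Z_1,\dots,Z_m$. By analyticity, $u(gy)=u'(g'y)$ for $y\in G^0$. Both sides are fields of the same type, so the equality holds on $G^0K=G$. ∎

## C Proof of Lemma 4.3

We use two consequences of the slice theorem (Bredon, 1972). First, the stabilizer of any point near $w$ is conjugate to a subgroup of $K_w$. Second, the points whose stabilizer is conjugate to $K_w$ form a submanifold. Its tangent space at $w$ is the sum of $\mathfrak kw$ and the $K_w$-fixed vectors in $(\mathfrak kw)^\perp$.

In any nonempty open subset of the domain, choose $z$ so that $K_{\beta(z)}$ has the least dimension and, subject to this, the fewest components. All stabilizers at nearby points are then conjugate to $K_{\beta(z)}$. So $\beta$ maps a neighborhood of $z$ into one of the submanifolds above. It remains to show that every $K_w$-fixed vector $v\in(\mathfrak kw)^\perp$ belongs to $E_w$.

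For small $\nu\in(\mathfrak kw)^\perp$, the formula $k(w+\nu)\mapsto\langle v,\nu\rangle$ defines a smooth invariant function on a tube around $Kw$. Its gradient at $w$ is $v$. Cut this function off, approximate it in $C^1$ on a large ball by polynomials, and average over $K$. This exhibits $v$ as a limit of gradients at $w$ of invariant polynomials. By the chain rule, those gradients lie in the span of the $\nabla p^i(w)$, which is closed. ∎

## D Proof of Lemma 5.2

*Reduction to differential forms.* For a channel $h:G\to\mathbb R$, let $\hat h(g)$ be the orthogonal projection of $k\mapsto h(gk)$ onto $\mathcal P_1$. This is a field whose type is $\mathcal P_1$ with the left regular action, which has spin at most one. A filter of bandwidth one depends on $h$ only through $\hat h$, and its output lies in $\mathcal P_1$ along every coset $gK$. The activation followed by projection is a continuous equivariant map of $\mathcal P_1$.

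Hence a network of bandwidth one is a composition of equivariant convolutions and continuous equivariant pointwise maps, acting on tuples of differential forms on $\mathcal M$. We regard forms as functions from $\mathcal M$ to $\Lambda\mathbb R^n$. On the sphere, we extend each operation by first projecting onto tangential forms. For either choice of $G$, all these operations commute with $SO(n)$.

*A class of pairs.* Put $v_1=x$, $v_2=Px$ and $v_3=\nabla F$. For $I\subset\{1,2,3\}$, let $v_I$ be the wedge product of the $v_i$ with $i\in I$. Let $*$ be the Hodge star of $\mathbb R^n$. Consider the expressions

$$
a(F,\rho,|x|^2)\,v_I\qquad\text{and}\qquad a(F,\rho,|x|^2)\,{*v_I},
$$

with $a$ a polynomial. Each expression gives a pair of forms, one evaluated with $F$ and the other with $-F$ in its place. Let $\mathcal E$ be the span of these pairs, and let $\overline{\mathcal E}$ be its closure under locally uniform convergence on $\mathcal M$.

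The pair $(\chi F,-\chi F)$ belongs to $\overline{\mathcal E}$. Since $*v_I$ has degree at least $n-3>0$, every scalar pair $(h_+,h_-)\in\overline{\mathcal E}$ satisfies $h_+(x_+)=h_-(x_-)$. It therefore suffices to show that each layer preserves $\overline{\mathcal E}$. The calculations below use only homogeneity and (5), so they give the same formulas for $F$ and $-F$.

*Pointwise maps.* We use the first fundamental theorem for $O(n)$: invariant polynomials of vectors are polynomials in their inner products (Weyl, 1939). It implies that an $O(n)$-equivariant polynomial map from $(v_1,v_2,v_3)$ to $\Lambda\mathbb R^n$ is a combination of the $v_I$, with coefficients polynomial in the $\langle v_i,v_j\rangle$. An $SO(n)$-equivariant map is the sum of such a map and the star of another, as one sees by splitting it into parts that are even and odd under a reflection.

The inner products that occur are $|x|^2$, $\rho$, $\gamma F$ and $\gamma^2\rho^{\gamma-1}$. Thus any equivariant polynomial in $x$ and finitely many members of $\mathcal E$ belongs to $\mathcal E$. Polynomial approximation and averaging over $SO(n)$ show that continuous equivariant pointwise maps preserve $\overline{\mathcal E}$.

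*Derivatives.* For $i=1,2,3$ we have $\nabla_{v_i}v_1=v_i$ and $\nabla_{v_i}v_2=Pv_i\in\{v_2,v_3\}$. In addition,

$$
\nabla_{v_1}v_3=\nabla_{v_2}v_3=(\gamma-1)v_3,\qquad\nabla_{v_3}v_3=\gamma^2(\gamma-1)\rho^{\gamma-2}v_2.
$$

So differentiation along each $v_i$ preserves $\mathcal E$.

Each $v_i$ is harmonic. Their Jacobians $I$, $P$ and $\nabla^2F$ are symmetric and commute, so $\sum_l\partial_{x_l}v_i\wedge\partial_{x_l}v_j=0$. It follows that $\Delta v_I=0$ for the componentwise Laplacian, and

$$
\Delta(av_I)=(\Delta a)v_I+2\nabla_{\nabla a}v_I .
$$

By the chain rule, $\Delta a$ is a polynomial in $F$, $\rho$ and $|x|^2$, and $\nabla a$ is a combination of the $v_i$ with coefficients of that form. Since $\Delta$ commutes with $*$, it preserves $\mathcal E$. So does the componentwise spherical Laplacian, which on $S^{n-1}$ equals $\Delta-\nabla_{v_1}(\nabla_{v_1}+n-2)$.

*Convolutions on the sphere.* The kernel is a continuous equivariant map from $S^{n-1}\times S^{n-1}$ to $\operatorname{End}(\Lambda\mathbb R^n)$. By approximation and averaging, we may assume that it is polynomial. The first fundamental theorem shows that, on forms of each degree, it is a sum of terms

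$$
a(\langle x,y\rangle)\;{*^{\,i_0}}\,\epsilon(x)^{i_1}\epsilon(y)^{i_2}\iota(x)^{i_3}\iota(y)^{i_4},\qquad i_0,\dots,i_4\in\{0,1\}.
$$

Using $\epsilon(y)\iota(x)=\langle x,y\rangle-\iota(x)\epsilon(y)$, move all the operators involving $y$ to the right. Each resulting term is a componentwise convolution with a function of $\langle x,y\rangle$, placed between two equivariant pointwise maps. Such a convolution acts by a scalar on each space of spherical harmonics. On polynomials of bounded degree it therefore equals a polynomial in the spherical Laplacian, so it preserves the restrictions of $\mathcal E$ to the sphere.

*Convolutions on $\mathbb R^n$.* On polynomials of bounded degree, a compactly supported equivariant kernel acts as a constant-coefficient differential operator with an equivariant symbol. By the first fundamental theorem, this operator is generated by $\Delta$, $*$, the projections onto forms of each degree, and the two operators

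$$
\sum_l\epsilon(e_l)\partial_{x_l}=\tfrac12[\Delta,\epsilon(x)],\qquad\sum_l\iota(e_l)\partial_{x_l}=\tfrac12[\Delta,\iota(x)].
$$

All of these preserve $\mathcal E$.

In both cases convolution is continuous for locally uniform convergence, so it preserves $\overline{\mathcal E}$. ∎
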